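# Metropolis Algorithms with Fast Components: Moving Beyond Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bédard (2008) found the limit of a stationary Metropolis algorithm when finitely many components of a high-dimensional target have a much smaller scale than the rest. These fast components become a Metropolis chain with a modified acceptance rule, and the others become Langevin diffusions. We remove the stationarity assumption for targets with light tails. Over $N$ iterations, her limits persist for every initial law with relative entropy $o(N)$, and this order is sharp. For general starting points a different limit appears. The fast components sample from a biased distribution determined by the slow ones, and the slow components solve a McKean–Vlasov equation averaged over that distribution. We bound the bias from above and below. For normal targets we find its exact exponential rate of decay, which is strictly smaller than the stationary speed measure.

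Keywords: Weak convergence, transient phase, stochastic averaging, McKean–Vlasov equation, Markov chain Monte Carlo

## 1 Introduction

This paper studies the burn-in of Metropolis algorithms whose target has components on very different scales. The size of the proposals is then dictated by a few narrow components, and it is natural to expect these to reach their target distribution almost at once. We show that they generally do not.

Roberts, Gelman and Gilks [16] proved that each component of a stationary algorithm with an *iid* target converges to a Langevin diffusion, whose speed is largest at the acceptance rate 0.234. Bédard [2] treated targets with $b$ components of significantly smaller scale. Her Theorem 1 gives a discrete-time limit for those components and a Langevin limit, with a new speed measure, for the others. Beskos, Roberts, Thiery and Pillai [3] averaged over fast components for ridged targets of fixed dimension. All three papers start the chain from the target.

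The transient phase was studied for normal targets in [5] and for changes of measure from a Gaussian in [13]. The closest work to ours is that of Jourdain, Lelièvre and Miasojedow [10, 11], who obtained a McKean–Vlasov limit for *iid* targets and proved its convergence to equilibrium. None of these models has fast components.

We extend Theorem 1 of [2] to chains that are not stationary. The slow components add an approximately Gaussian noise to the log acceptance ratio of the fast ones. In stationarity its mean is minus half its variance, which preserves detailed balance (see also [4]). During burn-in this relation fails. The fast components then equilibrate to a different distribution, for which we have no explicit formula, and this distribution determines the drift and volatility of all the other components.

Section 2 introduces the model. Section 3 gives the new limit and the sharp entropy condition under which it reduces to that of [2]. Section 4 describes the bias, and Section 5 is a discussion. The theorems are proved in Appendix A from the results of Appendices B and C.

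## 2 Sampling with the Metropolis Algorithm

### 2.1 The Target Distribution

Fix $b\ge1$, and let $g=e^{-U}$ on $\mathbf R^b$ and $f=e^{-V}$ on $\mathbf R$ be probability densities. Throughout, $U$ and $V$ are $C^2$ with Hessians bounded in norm by $M$. Given scaling terms $\theta_j=\theta_j(d)>0$, the target is proportional to

$$g(\theta_1z_1,\dots,\theta_bz_b)\prod_{j=b+1}^d f(\theta_jz_j).$$

The model of [2] has $g=f^{\otimes b}$. We use the standardized state $X=(y,x)$, where $y=(\theta_jz_j)_{j\le b}$ and $x_j=\theta_jz_j$ for $j>b$. Its target is $\pi_d=g\otimes f^{\otimes(d-b)}$. When stated, we impose the tail condition

$$|\nabla U(y)|\to\infty\quad\text{as }|y|\to\infty. \tag{T}$$

We write $\mu(h)=\int h\,d\mu$, $\|\cdot\|$ for total variation distance, and $\mathrm{KL}$ for relative entropy.

The inequality $V(x-t)\le V(x)-tV'(x)+Mt^2/2$ gives $f(e^{tV'})\le e^{Mt^2/2}$. Thus $V'$ is sub-Gaussian under $f$, and integration by parts gives $I_f:=f(V'^2)=f(V'')\in(0,\infty)$. The same inequality gives $f(x)\le C\int_{|t|\le1}f(x-t)\,dt$. Hence $V$, and likewise $U$, tends to $+\infty$ at infinity.

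### 2.2 The Algorithm and its Scaling

A Gaussian proposal with variance $\sigma^2(d)$ takes the form

$$y'=y+S(Z_1,\dots,Z_b),\qquad x_j'=x_j+s_jZ_j,$$

where the $Z_j$ are independent standard normals, $s_j=\theta_j\sigma(d)$ and $S=\mathrm{diag}(s_1,\dots,s_b)$. We assume that $S$ does not depend on $d$, and that

$$\bar s:=\max_{j>b}s_j\to0,\qquad \sum_{j>b}s_j^2\to\kappa\in(0,\infty). \tag{1}$$

These assumptions hold in Theorem 1 of [2], with $\kappa I_f=\ell^2E_R$ in the notation used there.

The proposal $X'$ is accepted with probability $\alpha(L)$, where $\alpha(u)=1\wedge e^u$ and

$$L=\varepsilon+W,\qquad \varepsilon=U(y)-U(y'),\qquad W=\sum_{j>b}\big(V(x_j)-V(x_j')\big).$$

We denote the resulting chain by $X_k=(y_k,x(k))$. As in [10], the state of the slow components is summarized by

$$p=(A,B),\qquad A=\sum_{j>b}s_j^2V'(x_j)^2,\qquad B=\sum_{j>b}s_j^2V''(x_j).$$

The equilibrium value of $p$ is $p_*=(\kappa I_f,\kappa I_f)$.

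For any $p\in[0,\infty)\times\mathbf R$, let $W_p\sim N(-B/2,A)$ be independent of $(y,y')$. Let $\mathcal K_p$ be the kernel on $\mathbf R^b$ that proposes $y'$ as above, with density $q(y,y')$, and accepts it with probability $\alpha_p(\varepsilon)=\mathrm E\,\alpha(\varepsilon+W_p)$. For $A>0$,

$$\alpha_p(\varepsilon)=\Phi\Big(\frac{\varepsilon-B/2}{\sqrt A}\Big)+e^{\varepsilon+(A-B)/2}\,\Phi\Big(\frac{-\varepsilon+B/2-A}{\sqrt A}\Big).$$

Under (T), $\mathcal K_p$ has a unique invariant law $\mu_p$ (Lemma C.1). Let $Q_p^m$ be the law of $m+1$ consecutive states of the stationary $\mathcal K_p$-chain. With $y\sim\mu_p$, define

$$\Gamma(p)=\mathrm E\,\alpha(\varepsilon+W_p),\qquad G(p)=\mathrm E\,\dot\alpha(\varepsilon+W_p),\qquad \dot\alpha(u)=e^u\mathbf 1_{u<0}+\tfrac12\mathbf 1_{u=0}.$$

Let $n_p$ be the density of $W_p$. If $A=B>0$, then $g(y)q(y,y')n_p(w)\alpha(\varepsilon+w)$ is invariant under the reversal $(y,y',w)\mapsto(y',y,-w)$. Hence $\mu_p=g$, with or without (T), and $\Gamma(p)=2G(p)$. In particular,

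$$a:=\Gamma(p_*)=2G(p_*)=2\,\mathrm E\,\Phi\Big(\frac{\varepsilon-\kappa I_f/2}{\sqrt{\kappa I_f}}\Big),\qquad y\sim g. \tag{2}$$

Finally, let $N=N(d)\to\infty$ be a time scale and put $r_j=Ns_j^2$. A *tagged family* consists of a fixed number of distinct indices $j_i(d)>b$ such that $r_{j_i}\to r^{(i)}<\infty$ and the values $x_{j_i}(0)$ converge jointly in law.

**Definition.** The algorithm *follows* a continuous path $p(t)$ on the scale $N$ if the following hold as $d\to\infty$.

(i) For all $m$ and $T$,
$$\int_0^T\big\|\mathrm{Law}(y_{\lfloor Nt\rfloor},\dots,y_{\lfloor Nt\rfloor+m})-Q^m_{p(t)}\big\|\,dt\to0.$$

(ii) For every tagged family, $(x_{j_i}(\lfloor Nt\rfloor))_i$ converges weakly in the Skorokhod topology to the solution of
$$d\xi_i=\sqrt{r^{(i)}\Gamma(p(t))}\,d\beta_i-r^{(i)}G(p(t))V'(\xi_i)\,dt,$$
where the Brownian motions $\beta_i$ are independent of each other and of the initial values.

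(iii) For all $t$, the number of accepted moves up to time $Nt$, divided by $N$, converges in probability to $\int_0^t\Gamma(p(u))\,du$.

## 3 Weak Convergence Results

### 3.1 New Limits

We start the chain at a deterministic point. Split $\{b+1,\dots,d\}$ into sets $\mathcal I$ and $\mathcal J$ such that, for a constant $R$,

$$\max_{j\in\mathcal J}r_j\le R,\qquad \kappa_{\mathcal I}:=\sum_{j\in\mathcal I}s_j^2\to0. \tag{3}$$

The set $\mathcal I$, which may be empty, holds the components of intermediate speed. Define the weighted empirical measure

$$\nu_t^d=\sum_{j\in\mathcal J}s_j^2\,\delta_{(r_j,\,x_j(\lfloor Nt\rfloor))}.$$

**Theorem 1.** *Assume (1), (3) and (T). Suppose that the starting points satisfy*

$$U(y_0)=O(N),\qquad \sum_{j\in\mathcal I}\big(V(x_j(0))-\min V\big)=o(N),$$

*that $\nu_0^d\to\nu_0$ weakly with $\nu^d_0(x^2)\to\nu_0(x^2)<\infty$, and that $\nu_0(V'^2+rV''^2)>0$. Let $(r,\xi_0)\sim\nu_0/\kappa$ be independent of a Brownian motion $\beta$. Then the equation*

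$$\begin{aligned}d\xi_t&=\sqrt{r\,\Gamma(p(t))}\,d\beta_t-r\,G(p(t))V'(\xi_t)\,dt,\\ p(t)&=(A(t),B(t))=\kappa\big(\mathrm E\,V'(\xi_t)^2,\ \mathrm E\,V''(\xi_t)\big)\end{aligned} \tag{4}$$

*has a unique solution, and the algorithm follows $p(t)$ on the scale $N$. Moreover, $\nu_t^d$ converges weakly to $\nu_t=\kappa\,\mathrm{Law}(r,\xi_t)$, locally uniformly in $t$, in probability.*

**Remark 1.** Every scaling vector in Theorem 1 of [2] satisfies (3). Take $N=s_j^{-2}$ for the fastest group contributing to $E_R$, and put into $\mathcal I$ the components $j>b$ for which $r_j\to\infty$. Then $|\mathcal I|=o(N)$.

**Remark 2.** The theorem allows $|y_0|\to\infty$. It also allows a start at a nondegenerate mode when $\nu_0(r>0)>0$. Random starts are handled by conditioning. Unlike [10], it requires no third derivative of $V$.

### 3.2 The Range of the Stationary Limit

The next result applies on every time scale and does not require (3). Let $H_d=\mathrm{KL}(\mathrm{Law}(X_0)\,|\,\pi_d)$.

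**Theorem 2.** *Assume (1) and one of the following:*

*(a) $\sup_dH_d<\infty$;*

*(b) $H_d=o(N)$, (T) holds, and $|V'(x)|\to\infty$ as $|x|\to\infty$.*

*Then the algorithm follows the constant path $p_*$ on the scale $N$. In particular, tagged components converge to Langevin diffusions with speed measures $r^{(i)}a$.*

**Remark 3.** With $H_d=0$, this recovers the limits in Theorem 1 of [2] for every component. The normalization there gives $r^{(i)}=\ell^2$, and $\ell^2a$ is her speed measure $\upsilon(\ell)$. Her rule $\alpha^*$ results from averaging one transition of $\mathcal K_{p_*}$ over the other fast components. For $b\ge2$ we assert the Markov property of the whole block $y$ only.

## 4 Burn-in Bias and Normal Targets

By Theorem 1, the bias of the fast components around iteration $Nt$ is $\|\mu_{p(t)}-g\|$.

**Theorem 3.** *Assume (T). In (b) and (c), assume the setting of Theorem 1.*

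*(a) On each compact subset of $[0,\infty)\times\mathbf R$ there are constants $c,C>0$ such that*
$$c\,|A-B|\le\|\mu_p-g\|\le C\,|A-B|.$$

*(b) Suppose that $f$ satisfies a logarithmic Sobolev inequality, $\nu_0(x^4)<\infty$, and $r\ge r_0>0$ $\nu_0$-almost everywhere. Then $\mathrm{KL}(\mathrm{Law}(\xi_t)\,|\,f)$ and $\|\mu_{p(t)}-g\|$ tend to zero exponentially fast.*

*(c) Suppose that $f$ is standard normal, $r>0$ is constant, and $A(0)\ne\kappa$. Then $\mu_{p(t)}\neq g$ for all $t$, and*
$$\lim_{t\to\infty}\frac1t\log\|\mu_{p(t)}-g\|=\lim_{t\to\infty}\frac1t\log|A(t)-\kappa|=-\frac{r\varsigma^2}{\kappa},$$
*where, with $y\sim g$,*
$$\varsigma^2=\inf_{\varphi\in L^2(g)}\mathrm E\Big[\big(W_{p_*}+\varphi(y')-\varphi(y)\big)^2\alpha(\varepsilon+W_{p_*})\Big]. \tag{5}$$
*Furthermore, $0<r\varsigma^2/\kappa<ra$.*

Under the stationary Langevin limit, second moments would relax at the rate $ra$, so the true rate in (c) is strictly smaller. Formula (5) is an asymptotic variance of the type studied in [12]. Without fast components, the rate reduces to the constant $F(1,1,\ell)$ of [11].

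**Corollary 4.** *In Theorem 2, the condition $H_d=o(N)$ cannot be replaced by $H_d\le\delta N$ for any $\delta>0$. Both (i) and (ii) can then fail.*

For instance, consider the hierarchical example of [2], in which $z_1\sim N(0,1)$ and $z_i\sim N(z_1,1)$ for $2\le i\le d$. The covariance matrix has eigenvalue 1 with multiplicity $d-2$, and two further eigenvalues $\lambda\sim1/d$ and $1/\lambda$. Take $\sigma^2=\ell^2\lambda$ and $N=1/\lambda$. Start from any point with bounded coordinates whose empirical variance tends to $v\ne1$, such as the origin.

Choose the basis of the unit eigenspace so that all its initial coordinates are equal. Theorem 1 then applies with $b=1$, $r=\kappa=\ell^2$ and $A(0)=\kappa v$. In stationarity the narrowest direction mixes in $O(1)$ iterations. From this start, Theorem 3(c) shows that it remains biased for order $d$ iterations.

## 5 Discussion

The limits of [2] describe a chain whose initial entropy is negligible compared with the length of the run. Outside that range, fast components can mix rapidly while sampling from the wrong distribution. Their bias is measured by $|A-B|$, which can be computed from the current state.

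Theorem 1 has three limitations. It requires (T), and its statement about the fast components is integrated over time. It also stops at the time scale of the fastest components with non-negligible total weight. Later scales are covered by Theorem 2 when $H_d=o(N)$, and we do not treat them otherwise.

## Appendix A. Proofs of the Theorems

Constants $c,C>0$ may change from line to line and do not depend on $d$. Write $\mathrm E_X$ for expectation over one proposal from $X$, and put

$$\Gamma_X=\mathrm E_X\alpha(L),\qquad G_X=\mathrm E_X\dot\alpha(L),\qquad \nu=\sum_{j>b}s_j^2\delta_{x_j}.$$

We write $p_k,\Gamma_k,G_k$ for the values at $X_k$, and $p'$ for the value of $p$ at $X'$. Set $|p-\tilde p|_*=|\sqrt A-\sqrt{\tilde A}|+|B-\tilde B|$.

Under $\bar{\mathrm P}$ and $\bar{\mathrm E}$, the index $k$ is uniform on the integers in $[0,NT)$ and $X=X_k$. A statement holds *on average* if it holds under $\bar{\mathrm P}$ for every $T$. We shall verify the compactness condition

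$$y\text{ and }A\text{ are tight on average},\qquad\lim_{K\to\infty}\limsup_d\bar{\mathrm E}\,\nu(|x|>K)=0. \tag{A.1}$$

Taylor's formula gives

$$|L-\Lambda|\le\tfrac M2\sum_js_j^2Z_j^2, \tag{A.2}$$

where $\Lambda$ is linear in $Z$ with variance $|S\nabla U(y)|^2+A$. The same holds for the contribution of any subset of the terms of $L$.

We also use the entropy inequality $\rho(h)\le \mathrm{KL}(\rho|\pi)+\log\pi(e^h)$, and its consequence

$$\rho(E)\le\frac{\mathrm{KL}(\rho|\pi)+\log2}{\log(1/\pi(E))}. \tag{A.3}$$

### Proof of Theorem 1

Subscripts $\mathcal I$ and $\mathcal J$ denote sums restricted to these sets.

*Step 1: compactness.* Let $x_j^*=\max_{k\le NT}|x_j(k)|$. For $j\in\mathcal J$, Lemma B.1(d) gives

$$\mathrm E\big[x_j^{*2};\,x_j^*>K\big]\le C\min\big\{1+x_j(0)^2,\ (1+x_j(0)^4)/K^2\big\}.$$

Since $x^2$ is uniformly integrable under the measures $\nu_0^d$,

$$\lim_{K\to\infty}\limsup_d\sum_{j\in\mathcal J}s_j^2\,\mathrm E\big[x_j^{*2};\,x_j^*>K\big]=0. \tag{A.4}$$

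In particular, $\bar{\mathrm E}A_{\mathcal J}$ and $\bar{\mathrm E}|W_{\mathcal J}|$ are bounded.

Put $\mathcal E_{\mathcal I}=\sum_{\mathcal I}(V(x_j)-\min V)$ and $\varepsilon_1=\varepsilon+W_{\mathcal I}$. We have $-L\alpha(L)\le1-L_+$ and $L_+\ge(\varepsilon_1)_+-|W_{\mathcal J}|$. By (A.2), the expected one-step change of $U+\mathcal E_{\mathcal I}$ is therefore

$$\begin{aligned}-\mathrm E_X[\varepsilon_1\alpha(L)]&\le1+2\mathrm E_X|W_{\mathcal J}|-\mathrm E_X(\varepsilon_1)_+\\&\le C+2\mathrm E_X|W_{\mathcal J}|-c\big(|S\nabla U|^2+A_{\mathcal I}\big)^{1/2}.\end{aligned}$$

The function $U+\mathcal E_{\mathcal I}$ is bounded below and is initially $O(N)$. Summing over $k$ gives

$$\bar{\mathrm E}\big(|S\nabla U|^2+A_{\mathcal I}\big)^{1/2}\le C. \tag{A.5}$$

Together with (T), (3) and (A.4), this proves (A.1).

*Step 2: the intermediate components are negligible.* Telescoping $\mathcal E_{\mathcal I}$ gives $\bar{\mathrm E}[W_{\mathcal I}\alpha(L)]\le o(1)$. Let $L_0=\varepsilon+W_{\mathcal J}$, and let $\Lambda_{\mathcal I}$ be the linear part of $W_{\mathcal I}$. Given $X$, the variable $\Lambda_{\mathcal I}$ is $N(0,A_{\mathcal I})$ and independent of $L_0$.

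Replacing $W_{\mathcal I}$ by $\Lambda_{\mathcal I}$ in $\mathrm E_X[W_{\mathcal I}\alpha(L_0+W_{\mathcal I})]$ costs at most $C\kappa_{\mathcal I}(1+\sqrt{A_{\mathcal I}})$. By (A.5) and symmetry,

$$\bar{\mathrm E}\Big[|\Lambda_{\mathcal I}|\big(\alpha(L_0+|\Lambda_{\mathcal I}|)-\alpha(L_0-|\Lambda_{\mathcal I}|)\big)\Big]\le o(1).$$

The integrand is nonnegative. It is at least $1-e^{-1}$ when $|L_0|\le K$ and $|\Lambda_{\mathcal I}|\ge K+1$. Hence $\bar{\mathrm P}(A_{\mathcal I}>\delta,\,|L_0|\le K)\to0$ for all $\delta,K>0$. Since $L_0$ is tight on average and $|B_{\mathcal I}|\le M\kappa_{\mathcal I}$, we conclude that $p-p_{\mathcal J}\to0$ in probability on average.

*Step 3: limit points.* Let $h(r,x)\in C_c^\infty(\mathbf R^2)$, with primes denoting derivatives in $x$. By Lemma B.1(b), the increment of $\nu^d(h)$ at step $k$ has conditional mean

$$N^{-1}\nu^d_{k/N}\big(r(\tfrac12\Gamma_kh''-G_kV'h')\big)+O(N^{-3/2}).$$

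Its conditional second moment is at most that of the proposed increment, a sum of independent terms. This is bounded by

$$C\sum_{\mathcal J}s_j^6+C\Big(\sum_{\mathcal J}s_j^4\Big)^2=O(N^{-2}).$$

Thus $\nu_t^d(h)$ is asymptotically Lipschitz in $t$, with a vanishing martingale part. The bound (A.4) supplies compact containment. The processes

$$\Big(\nu_t^d,\ N^{-1}\sum_{k<Nt}\Gamma_k,\ N^{-1}\sum_{k<Nt}G_k\Big)$$

are therefore tight, with continuous limit points $(\nu_t,\int_0^t\hat\Gamma_u\,du,\int_0^t\hat G_u\,du)$. By Lemma B.1(a), $\gamma_0\le\hat\Gamma_u\le1$ and $0\le\hat G_u\le1$. By (A.4), $p_{\mathcal J}$ converges jointly with these processes to the continuous path $p(t)=(\nu_t(V'^2),\nu_t(V''))$. Almost surely, $\nu_t(x^2)$ is locally bounded and

$$\nu_t(h)=\nu_0(h)+\int_0^t\nu_u\big(r(\tfrac12\hat\Gamma_uh''-\hat G_uV'h')\big)\,du\quad\text{for all }h.$$

We apply the superposition principle [19, Theorem 2.5]. It states that a weakly continuous probability solution of a Fokker–Planck equation, whose coefficients are integrable against that solution, gives the marginals of a solution of the associated martingale problem. For each realization, $\nu_t/\kappa$ is thus the law of $(r,\xi_t)$, where

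$$d\xi_t=\sqrt{r\hat\Gamma_t}\,d\beta_t-r\hat G_tV'(\xi_t)\,dt.$$

*Step 4: identification.* If $\nu_0(r>0)>0$, Girsanov's theorem shows that $\xi_t$ has full support for $t>0$. Otherwise $A(t)=A(0)>0$. In both cases $A(t)>0$ for $t>0$.

Apply Lemma B.2(b) with $\hat p_k=p_{\mathcal J}(X_k)$ and pass to the limit. For every $\chi\in C_c((0,\infty)\times\mathbf R)$,

$$\int_0^t\chi(p(u))\big(\hat\Gamma_u-\Gamma(p(u))\big)\,du=0,$$

and the same holds for $G$. Every limit point therefore solves (4). Lemma C.3 gives uniqueness, so the whole sequence converges in probability. By Step 2, $p_k-p(k/N)\to0$ in probability on average, and Lemma B.3 completes the proof. □

### Proof of Theorem 2

By Lemma B.3, it suffices to prove (A.1) and that $p\to p_*$ in probability on average.

Both statements hold under $\pi_d$, by (1) and Chebyshev's inequality. Relative entropy is convex and decreases along the chain, so the law of $X$ under $\bar{\mathrm P}$ has entropy at most $H_d$. In case (a), the statements transfer by (A.3). For case (b) we apply Lemma B.4 three times.

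*Step 1: compactness.* Taking $F=\mathbf 1_{L>K}-\mathbf 1_{L<-K}$ gives $\limsup_d\bar{\mathrm P}(L>K)\le e^{-K}$. By (A.2), there is $K'$ such that $\mathrm P_X(L>K)\ge1/4$ whenever $|S\nabla U|^2+A\ge K'$. Hence $|S\nabla U|^2+A$ is tight on average. The tail conditions and the inequality $\nu(|x|>K)\le A/\inf_{|x|>K}V'^2$ give (A.1).

*Step 2: convergence of $\nu$.* For $h\in C_c^\infty(\mathbf R)$, set

$$D=\sum_{j>b}\big(h(x_j')-h(x_j)\big),\qquad u=\nu(h''-V'h'),\qquad w=\nu(V'h').$$

The variable $D$ is antisymmetric in $(X,X')$ and bounded in $L^2$. The functions $u$ and $w$ are bounded, and their values at $X$ and $X'$ differ by at most $C\sum_{j>b} s_j^3|Z_j|$. Lemma B.4 thus applies to $F=u\,(D-\frac12w\,\mathrm{sign}L)$. By Lemma B.1(a) and (b),

$$\begin{aligned}\mathrm E_X[F\alpha(L)]&=u\big(\tfrac12\Gamma_X\nu(h'')-G_Xw-\tfrac12w(\Gamma_X-2G_X)\big)+O(\bar s)\\&=\tfrac12\Gamma_Xu^2+O(\bar s).\end{aligned}$$

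Since $\Gamma_X\ge\gamma_0$, we obtain $\bar{\mathrm E}u^2\to0$.

Any limit in law of the random measure $\nu$ therefore has mass $\kappa$ and satisfies $(\nu'+V'\nu)'=0$ in the sense of distributions. It has a density $e^{-V}(c_0+c_1\int_0^xe^V)$, and nonnegativity forces $c_1=0$. Hence $\nu\to\kappa f$ and $B\to\kappa I_f$ in probability on average.

*Step 3: convergence of $A$.* For nonnegative $\chi\in C_c([0,\infty)\times\mathbf R)$, take

$$F=\chi(p)(A-B)\big(W+\tfrac12A\,\mathrm{sign}L\big).$$

The hypotheses of Lemma B.4 follow from (A.2), Lemma B.1(c), and the bound $|\sqrt{A'}-\sqrt A|\le M(\sum_{j>b} s_j^4Z_j^2)^{1/2}$. On the support of $\chi$, Lemma B.1 gives

$$\mathrm E_X[W\alpha(L)]=AG_X-\tfrac12B\Gamma_X+O(\eta+\bar s),$$

with $\eta$ as in (B.1). Consequently $\bar{\mathrm E}[\chi(p)\Gamma_X(A-B)^2]\to0$. Since $p$ is tight, $A-B\to0$ in probability on average. □

### Proof of Theorem 3

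*Part (a).* The upper bound follows from Lemma C.1, because $\mu_{(A,A)}=g$.

For the lower bound, put $\delta=(A-B)/2$ and $m_A(u)=\mathrm E\,e^{-|u+\sqrt AZ|/2}$. The function $m_A$ is even. Its derivative is negative for $u>0$ and is jointly continuous for $u\ge1$ and $A\ge0$. Since $\alpha(u)=e^{u/2-|u|/2}$, exponential tilting gives

$$g(y)\alpha_p(\varepsilon)=c_p\sqrt{g(y)g(y')}\,m_A(\varepsilon+\delta),\qquad c_p=\mathrm E\,e^{W_p/2}.$$

For $\varphi=\arctan U$, it follows that

$$g(\mathcal K_p\varphi-\varphi)=c_p\iint_{\varepsilon>0}q\sqrt{g(y)g(y')}\,\big(\varphi(y')-\varphi(y)\big)\big(m_A(\varepsilon+\delta)-m_A(\varepsilon-\delta)\big)\,dy\,dy'.$$

The integrand has the sign of $\delta$ everywhere. Suppose $|\delta|\le K$. The region $K+1<\varepsilon<K+2$ is open and nonempty, and it contributes at least $c|\delta|$ in absolute value. On the other hand $\mu_p(\mathcal K_p\varphi-\varphi)=0$, so the left side is at most $C\|\mu_p-g\|$ in absolute value.

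*Part (b).* We adapt the entropy computation of [11], with Lemma C.2 replacing the explicit formulas available there. Write $\nu_t=\omega(dr)\rho_t^r(dx)$, and set

$$H(t)=\int r^{-1}\mathrm{KL}(\rho_t^r|f)\,\omega(dr),\qquad J(t)=\int \mathsf J(\rho_t^r)\,\omega(dr),\qquad\mathsf J(\rho)=\int\frac{\rho'^2}\rho .$$

Recall from the proof of Theorem 1 that $\Gamma(p(t))\ge\gamma_0$. Given $(r,\xi_0)$, Girsanov's theorem bounds the entropy of $\xi_t$, relative to its driftless Gaussian counterpart, by $C_t(1+\xi_0^2)$. By convexity, $H(t)<\infty$ for $t>0$.

Fix $r$, and let $\rho_t^\delta$ be the density of $\xi_t+\sqrt\delta Z$. It solves

$$\partial_t\rho^\delta=\tfrac12r\Gamma\,(\rho^\delta)''+rG\,(v^\delta\rho^\delta)',\qquad v^\delta(x)=\mathrm E\big[V'(\xi_t)\,\big|\,\xi_t+\sqrt\delta Z=x\big],$$

and $\rho^\delta((v^\delta-V')^2)\le M^2\delta$. The bound $|\log\rho^\delta|\le C_\delta(1+x^2)$ and the fourth moment assumption justify differentiating the entropy:

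$$\frac d{dt}\int\rho^\delta\log\rho^\delta\le-\tfrac12r\Gamma\,\mathsf J(\rho^\delta)+rG\rho^\delta(V'')+rM\sqrt{\delta\,\mathsf J(\rho^\delta)}.$$

The last term is at most $\zeta\,\mathsf J(\rho^\delta)+C\delta/\zeta$ for any $\zeta>0$. Integrate over $[s,t]$ with $s>0$, and let $\delta\to0$ and then $\zeta\to0$. Here we use the lower semicontinuity of entropy and Fisher information, and the fact that smoothing decreases $\int\rho\log\rho$. Adding Itô's formula for $\mathrm E\,V(\xi_t)$ and integrating over $r$ gives

$$\begin{aligned}H(t)-H(s)&\le-\int_s^t\big(\tfrac12\Gamma J-(G+\tfrac12\Gamma)B+GA\big)\,du\\&=-\int_s^t\Big(\frac\Gamma2\Big(J-\frac{B^2}A\Big)+\Sigma(p)\Big)\,du,\end{aligned} \tag{A.6}$$

with $\Sigma$ as in Lemma C.2. Integration by parts and Cauchy–Schwarz give $B^2\le AJ$. Hence $H$ is nonincreasing.

For $t\ge1$, $A(t)$ is bounded above by the entropy inequality, since $V'$ is sub-Gaussian under $f$. It is also bounded away from zero. Indeed, the laws of $\xi_t$ for $t\ge1/2$ are tight by (A.3). From any point of a compact set, the driftless process lies after time $1/2$ in a fixed interval where $|V'|\ge c$, with probability bounded below. Girsanov's theorem and (A.3) give the same conclusion for the process with drift.

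By Lemma C.2, the integrand in (A.6) is now at least

$$c\big(J-B^2/A+(A-B)^2/A\big)=c\,(J-2B+A).$$

The last bracket is the $\omega$-integral of the Fisher information of $\rho_t^r$ relative to $f$. It is at least $cH$ by the logarithmic Sobolev inequality and $r\ge r_0$. Hence $H$ decays exponentially, and so does $\mathrm{KL}(\mathrm{Law}(\xi_t)|f)$ by convexity.

Finally, $\psi=V'^2-V''$ has $f$-mean zero and satisfies $\log f(e^{u\psi})\le Cu^2$ for small $|u|$. The entropy inequality gives $|A-B|\le C(\sqrt H+H)$, and part (a) applies.

*Part (c).* Here $B=\kappa$, and Itô's formula gives

$$A'(t)=-2r\,e(A(t)),\qquad e(A)=AG(A,\kappa)-\tfrac\kappa2\Gamma(A,\kappa).$$

By Lemmas C.1 and C.2, $e$ is locally Lipschitz on $(0,\infty)$, vanishes at $\kappa$, and satisfies $e(A)/(A-\kappa)\ge c$ on compact sets. Thus $A(t)$ tends monotonically to $\kappa$ without reaching it. In view of (a), it remains to prove that $e'(\kappa)=\varsigma^2/(2\kappa)$ and that $\varsigma^2<\kappa a$.

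The function $\bar e(y)=\mathrm E[W_{p_*}\alpha(\varepsilon+W_{p_*})\,|\,y]$ is bounded and has $g$-mean zero. Let $\varphi=\sum_{l\ge0}\mathcal K_{p_*}^l\bar e$. Lemma C.1 with $\vartheta=1/4$ gives $|\varphi|\le Ce^{U/4}$, and with $\vartheta=1/2$ it then gives $\varphi\in L^2(g)$. Put $\Delta=w+\varphi(y')-\varphi(y)$ and

$$\psi_A(y)=\iint\Delta\,\alpha(\varepsilon+w)\,q(y,y')\,n_{(A,\kappa)}(w)\,dw\,dy'.$$

By construction $\psi_\kappa=0$. By invariance and Lemma C.2, $e(A)=\mu_{(A,\kappa)}(\psi_A)$.

Since $\alpha(\varepsilon+w)e^{U(y')/4}\le e^{U(y)/4+w/4}$, the quotient $\psi_A/(A-\kappa)$ is bounded by $Ce^{U/4}$ for $A$ near $\kappa$. Lemma C.1 and dominated convergence yield

$$e'(\kappa)=\int\Delta\,\Big(\frac{(w+\kappa/2)^2}{2\kappa^2}-\frac1{2\kappa}\Big)\,d\Pi=\frac1{2\kappa}\int\Delta\,w\,d\Pi,$$

where $\Pi=\Pi_{p_*}$ is defined in (C.1). The second equality holds because $\Pi$ is invariant under reversal and $\Delta$ is odd.

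The identity $\psi_\kappa=0$ says that $\Delta$ is orthogonal in $L^2(\Pi)$ to functions of $y$. By reversal it is also orthogonal to functions of $y'$. Therefore $\varphi$ attains the infimum in (5), and $\int\Delta w\,d\Pi=\varsigma^2$.

For the strict inequality, use $\varsigma^2\le\int w^2d\Pi$. Write $e^{-|u|/2}=\mathrm E\,e^{i\zeta u}$ with $\zeta$ a Cauchy variable. The $w$-marginal of $\Pi$ has density proportional to $e^{-w^2/(2\kappa)}\,\mathrm E[c(\zeta)e^{i\zeta w}]$, where

$$c(\zeta)=\iint q(y,y')\,g(y)^{1/2-i\zeta}g(y')^{1/2+i\zeta}\,dy\,dy'.$$

We have $0<c(\zeta)\le1$, because the Gaussian kernel is strictly positive definite and a contraction on $L^2$. For $\zeta\ne0$,

$$\int(w^2-\kappa)e^{-w^2/(2\kappa)+i\zeta w}\,dw=-\sqrt{2\pi\kappa}\,\kappa^2\zeta^2e^{-\kappa\zeta^2/2}<0.$$

Since $\Pi$ has mass $a$, it follows that $\int w^2d\Pi<\kappa a$. □

### Proof of Corollary 4

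Take $b=1$, $f=g=N(0,1)$, $s_1=1$, $s_j^2=1/d$ for $j>1$, and $N=d$. Start with independent components $y_0\sim g$ and $x_j(0)\sim N(0,v)$, where $v\ne1$. Then $H_d=(d-1)(v-1-\log v)/2$, which is at most $\delta N$ for $v$ close to 1.

By the strong law of large numbers, Theorem 1 applies conditionally on the starting point, with $r=\kappa=1$ and $A(0)=v$. By Theorem 3(c), the fast component has limiting law $\mu_{p(t)}\neq g$. The limiting variance $A(t)$ of a tagged component relaxes at a rate smaller than $a$, so that component does not converge to the Langevin diffusion with speed $a$. □

## Appendix B. Lemmas

### One Step of the Algorithm

Define

$$\eta=M\Big(\sum_{j>b}s_j^4\Big)^{1/2}+\sum_{j>b}s_j^2\,\mathrm E_X\Big[(1+Z_j^2)\sup_{|u|\le\bar s|Z_j|}|V''(x_j+u)-V''(x_j)|\Big]. \tag{B.1}$$

Since $V''$ is bounded and locally uniformly continuous, (A.1) implies $\bar{\mathrm E}\eta\to0$.

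**Lemma B.1.** *The following hold uniformly in $X$ and $d$.*

*(a) We have $0\le G_X\le\Gamma_X\le1$, $\Gamma_X\ge\gamma_0>0$, and $\mathrm E_X[\mathrm{sign}(L)\alpha(L)]=\Gamma_X-2G_X$.*

*(b) For $j>b$, $\mathrm E_X[Z_j\alpha(L)]=-s_jV'(x_j)G_X+O(s_j^2)$. If $h\in C_c^\infty$ is a function of a fixed number of components $x_i$, then, with the sum and maximum taken over those components,*
$$\mathrm E_X[(h(x')-h(x))\alpha(L)]=\sum_is_i^2\big(\tfrac12\Gamma_X\partial_i^2h-G_XV'(x_i)\partial_ih\big)+O(\max_is_i^3).$$

*(c) The variable $W^\circ=-\sum_{j>b}s_jV'(x_j)Z_j-B/2$ has the law of $W_p$ given $X$. We have $\mathrm E_X|W-W^\circ|\le\eta$ and $\mathrm E_X|p'-p|_*\le\eta$.*

*(d) If $r_j\le R$, then $\mathrm E[\max_{k\le NT}x_j(k)^4\,|\,X_0]\le C_{R,T}(1+x_j(0)^4)$.*

*Proof.* (a) As in [1], the symmetry $Z\mapsto-Z$, (A.2) and Jensen's inequality give $\Gamma_X\ge\frac12\exp(-\frac M2\sum_js_j^2)$. The other claims follow from $0\le\dot\alpha\le\alpha$ and $\alpha-2\dot\alpha=\mathrm{sign}\cdot\alpha$.

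(b) Almost everywhere, $\partial\alpha(L)/\partial Z_j=-s_jV'(x_j')\dot\alpha(L)$. Gaussian integration by parts gives the first formula, and also

$$\mathrm E_X[Z_iZ_j\alpha(L)]=\delta_{ij}\Gamma_X+O\big(s_j(1+|V'(x_j)|)\big).$$

Insert these into the second-order Taylor expansion of $h$.

(c) We have

$$W-W^\circ=-\tfrac12\sum_{j>b} s_j^2V''(x_j)(Z_j^2-1)+\text{Taylor remainder}.$$

The expected absolute values of these two terms are bounded by the two terms of (B.1). The same terms bound $\mathrm E_X|\sqrt{A'}-\sqrt A|$, by the triangle inequality, and $\mathrm E_X|B'-B|$.

(d) By (b), the increments of $x_j$ have conditional mean $O((1+|x_j|)/N)$. Their conditional fourth moments are $O(N^{-2})$. Apply the inequalities of Burkholder and Gronwall. □

### Averaging over the Fast Components

**Lemma B.2.** *Assume (A.1). Let $\hat p_k$ be adapted to the filtration $\mathcal F_k$ of the chain, with $\hat p_k-p_k\to0$ in probability on average. Assume either (T), or that $\hat p_k\equiv p_*$ and $H_d$ is bounded.*

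*(a) Let $\Delta_k^{l,m}=\|\mathrm{Law}(y_{k+l},\dots,y_{k+l+m}\,|\,\mathcal F_k)-Q^m_{\hat p_k}\|$. Then $\lim_{l\to\infty}\limsup_d\bar{\mathrm E}\Delta_k^{l,m}=0$ for each $m$.*

*(b) For $\chi\in C_c((0,\infty)\times\mathbf R)$, the sum $N^{-1}\sum_{k<Nt}\chi(\hat p_k)(G_k-G(\hat p_k))$ tends to zero in $L^1$. The same holds with $\Gamma$ in place of $G$.*

*Proof.* (a) Given $X$, the variable $W$ is independent of $y'$, and $\alpha$ is 1-Lipschitz. By Lemma B.1(c), the conditional law of $y_{k+1}$ is within $\eta_k+|p_k-p|_*$ of $\mathcal K_p(y_k,\cdot)$, for any $p$. Coupling $l+m$ successive steps gives

$$\Delta_k^{l,m}\le\sum_{i<l+m}\mathrm E\big[1\wedge(\eta_{k+i}+|p_{k+i}-\hat p_k|_*)\,\big|\,\mathcal F_k\big]+\big\|\mathcal K^l_{\hat p_k}(y_k,\cdot)-\mu_{\hat p_k}\big\|.$$

For fixed $l$ and $m$, the average of the sum tends to zero by Lemma B.1(c). Under (T), the last term is handled by Lemma C.1 and the tightness of $(y_k,\hat p_k)$.

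In the other case, $\mathcal K_{p_*}$ is irreducible and aperiodic with invariant law $g$. Hence $\delta_l(y)=\|\mathcal K^l_{p_*}(y,\cdot)-g\|\to0$ for almost every $y$ [17, Theorem 4]. The entropy inequality gives $\bar{\mathrm E}\delta_l\le(H_d+\log g(e^{K\delta_l}))/K$. Let $l\to\infty$ and then $K\to\infty$.

(b) Put $\gamma(y,p)=\mathrm E[\dot\alpha(\varepsilon+W_p)\,|\,y]$. We have

$$|\dot\alpha(u)-\dot\alpha(v)|\le|u-v|+\mathbf 1_{|v|\le|u-v|},\qquad \mathrm P_X(|\varepsilon+W^\circ|\le\sqrt\eta)\le\sqrt{\eta/A}.$$

Hence $|G_X-\gamma(y,p)|\le\eta+\sqrt\eta+\sqrt{\eta/A}$.

On compact subsets of $\{A>0\}$, $\gamma(y,p)$ is continuous in $p$, uniformly in $y$. Under (T), $G$ is also continuous there. After shifting the index by a fixed $l$, we may therefore replace the $k$th summand by

$$D_k=\chi(\hat p_k)\big(\gamma(y_{k+l},\hat p_k)-G(\hat p_k)\big),$$

with a total error tending to zero in $L^1$.

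Now $|\mathrm E[D_k|\mathcal F_k]|\le C\Delta_k^{l,0}$. The bounded variables $D_k-\mathrm E[D_k|\mathcal F_k]$ are orthogonal at lags of at least $l$, so their sum is $O(\sqrt{lN})$ in $L^2$. Let $d\to\infty$ and then $l\to\infty$. The proof for $\Gamma$ is the same. □

### Convergence of the Components

**Lemma B.3.** *Let $p(t)$ be a deterministic continuous path with $A(t)>0$ for $t>0$. If the hypotheses of Lemma B.2 hold with $\hat p_k=p(k/N)$, then the algorithm follows $p(t)$ on the scale $N$.*

*Proof.* Property (i) follows from Lemma B.2(a) and the continuity of $t\mapsto Q^m_{p(t)}$ in total variation. Lemma B.2(b) gives

$$N^{-1}\sum_{k<Nt}(\Gamma_k,G_k)\to\int_0^t\big(\Gamma(p(u)),G(p(u))\big)\,du \tag{B.2}$$

in probability. The convergence is locally uniform because the summands are bounded. The number of accepted moves differs from $\sum\Gamma_k$ by a martingale with bounded increments, which proves (iii).

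For a tagged family, Lemma B.1(d) gives compact containment. By Lemma B.1(b), the increments of every test function have conditional mean $O(1/N)$. The family is thus tight [6, Chapter 3, Theorems 9.1 and 9.4], and its limit points are continuous because the largest jump vanishes. By Lemma B.1(b) and (B.2), each limit point solves the martingale problem for the equation in (ii). That problem is well posed because $V'$ is Lipschitz. □

### Approximate Reversibility

The next lemma combines the forward–backward martingale decomposition of [15] with the entropy method of [7].

**Lemma B.4.** *Let $H_d=o(N)$. Let $F=F_d$ be such that $\bar{\mathrm E}[F(X,X')^2+F(X',X)^2]$ is bounded and $F(X,X')+F(X',X)\to0$ in probability on average. Then $\bar{\mathrm E}[F(X,X')\alpha(L)]\to0$.*

*Proof.* After antisymmetrizing, truncating and rescaling, we may assume that $F$ is antisymmetric with $|F|\le1$. Let $n=\lceil NT\rceil$ and $\bar F(X)=\mathrm E_X[F\alpha(L)]$. Put

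$$M^+=\sum_{k<n}\big(F(X_k,X_{k+1})-\bar F(X_k)\big),\qquad M^-=\sum_{k<n}\big(F(X_{k+1},X_k)-\bar F(X_{k+1})\big).$$

Then $\sum_{k<n}F(X_k,X_{k+1})\le\frac12(M^+-M^-)+1$.

For the stationary chain, $M^+$ is a martingale sum, and by reversibility so is $M^-$ in reversed time. Hoeffding's lemma and Cauchy–Schwarz give $\mathrm E_{\pi_d}e^{u(M^+-M^-)/2}\le e^{nu^2/2}$.

The law of the actual path has entropy $H_d$ relative to the stationary one. Applying the entropy inequality and optimizing over $u$ gives

$$\bar{\mathrm E}[F\alpha(L)]\le\frac1n+\sqrt{\frac{2H_d}n}.$$

The same bound holds for $-F$. □

## Appendix C. Auxiliary Results

We assume (T) throughout this appendix. Fix $\vartheta\in(0,1)$, let $v=e^{\vartheta(U-\min U)}$, and put $\|\mu\|_v=\sup_{|h|\le v}|\mu(h)|$. This choice of Lyapunov function follows [18].

**Lemma C.1.** *The kernel $\mathcal K_p$ has a unique invariant law $\mu_p$, which has a positive density. For $p,\tilde p$ in a compact subset of $[0,\infty)\times\mathbf R$, there are $C$ and $\varrho<1$ such that*

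$$\mu_p(v)\le C,\qquad\|\mathcal K_p^l(y,\cdot)-\mu_p\|_v\le Cv(y)\varrho^l,\qquad\|\mu_p-\mu_{\tilde p}\|_v\le C|p-\tilde p|_* .$$

*Moreover, $\Gamma(p)\ge c$ and $|\Gamma(p)-\Gamma(\tilde p)|+\sqrt A\,|G(p)-G(\tilde p)|\le C|p-\tilde p|_*$.*

*Proof.* We have

$$\mathcal K_pv(y)/v(y)=1+\mathrm E[e^{-\vartheta\varepsilon}\alpha_p(\varepsilon)]-\mathrm E\,\alpha_p(\varepsilon).$$

By (T) and (A.2), as $|y|\to\infty$ the variable $\varepsilon$ escapes to $+\infty$ and to $-\infty$, each with probability tending to $1/2$. Also $\alpha_p(\varepsilon)\le\min(1,Ce^\varepsilon)$, and $\alpha_p(\varepsilon)\to1$ as $\varepsilon\to+\infty$. The ratio therefore tends to $1/2$ uniformly in $p$, and $\mathcal K_pv\le\frac34v+C$. On each sublevel set of $v$ we also have $\mathcal K_p(y,dy')\ge c\,\mathbf 1_{|y'|\le1}dy'$.

Harris' theorem [8] states that such drift and minorization conditions give a unique invariant law and geometric convergence in $\|\cdot\|_v$, with constants depending only on those in the conditions. This proves the first two bounds. The invariance equation says that $\mu_p$, multiplied by the positive acceptance probability, has a positive density. Hence so does $\mu_p$.

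Coupling $W_p$ and $W_{\tilde p}$ through one standard normal gives $|\alpha_p(\varepsilon)-\alpha_{\tilde p}(\varepsilon)|\le C|p-\tilde p|_*(1\wedge e^\varepsilon)$. Therefore $\|\mathcal K_p(y,\cdot)-\mathcal K_{\tilde p}(y,\cdot)\|_v\le C|p-\tilde p|_*v(y)$. The third bound follows from

$$\mu_{\tilde p}-\mu_p=\sum_{l\ge0}\mu_{\tilde p}(\mathcal K_{\tilde p}-\mathcal K_p)\mathcal K_p^l .$$

The claims for $\Gamma$ hold because $\alpha$ is positive and Lipschitz. The claim for $G$ holds because $\|\mathrm{Law}(W_p)-\mathrm{Law}(W_{\tilde p})\|\le C|p-\tilde p|_*/\sqrt A$. □

For $A>0$, define the measure of accepted moves

$$\Pi_p(dy,dy',dw)=\mu_p(dy)\,q(y,y')\,n_p(w)\,\alpha(\varepsilon+w)\,dy'\,dw. \tag{C.1}$$

The next proof uses the representation of entropy production as a relative entropy with respect to time reversal; see [14].

**Lemma C.2.** *We have $\int w\,d\Pi_p=AG(p)-\frac12B\Gamma(p)$. On compact subsets of $(0,\infty)\times\mathbf R$,*

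$$\Sigma(p):=\Big(1-\frac BA\Big)\big(AG(p)-\tfrac12B\Gamma(p)\big)\ge c\,(A-B)^2 .$$

*Proof.* The first claim is Gaussian integration by parts.

Let $\Pi_p^*$ be the image of $\Pi_p$ under reversal. With $u=1-B/A$ and $\varphi=\log(\mu_p/g)$,

$$\log\frac{d\Pi_p}{d\Pi_p^*}=\varphi(y)-\varphi(y')+uw .$$

The negative part of the left side is $\Pi_p$-integrable, and so is $w$. Hence the negative part of $\varphi(y)-\varphi(y')$ is integrable.

By invariance, $y$ and $y'$ have the same marginal under $\Pi_p$. Truncating $\varphi$ and using monotone convergence shows that the positive and negative parts of $\varphi(y)-\varphi(y')$ have equal integrals. Therefore $\Sigma(p)=\mathrm{KL}(\Pi_p|\Pi_p^*)$.

The two measures have equal mass, so their relative entropy dominates their squared Hellinger distance:

$$\Sigma(p)\ge\int\Big(1-e^{(\varphi(y')-\varphi(y))/2}e^{-uw/2}\Big)^2d\Pi_p .$$

Restrict the integral to $|w|\le1$, $|y'|\le1$, and $y$ in a fixed ball of $\mu_p$-mass at least $1/2$. There $q\,n_p\,\alpha\ge c$. For bounded $u$,

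$$\inf_z\int_{-1}^1(1-ze^{-uw/2})^2dw\ge c\inf_z\int_{-1}^1(e^{uw/2}-z)^2dw\ge cu^2 .$$

This proves the bound. □

**Lemma C.3.** *Under the assumptions of Theorem 1, equation (4) has at most one solution.*

*Proof.* For any solution, $p$ is continuous and $\Gamma(p)>0$. In the deterministic clock $\tau=\int_0^t\Gamma(p(u))\,du$, and keeping the same notation, the equation becomes

$$d\xi=\sqrt r\,d\beta-r\lambda(p(\tau))V'(\xi)\,d\tau,\qquad\lambda=G/\Gamma\in[0,1].$$

We first show that $A(u)\le CA(\tau)$ for $u\le\tau$ in a bounded interval. As in Step 4 of the proof of Theorem 1, $A(\tau)>0$ for $\tau>0$. This settles the case $A(0)>0$.

If $A(0)=0$, then $|V'(\xi_\tau)|\le M|\xi_\tau-\xi_0|$, so $A(\tau)\le C\tau$. Moreover, $V'(\xi_\tau)/\sqrt\tau$ converges in law to $\sqrt rV''(\xi_0)Z$ as $\tau\to0$. Fatou's lemma gives $\liminf_{\tau\to0} A(\tau)/\tau\ge\nu_0(rV''^2)>0$, and the claim follows.

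Take two solutions with paths $p$ and $\tilde p$, and put $\delta=|\lambda(p)-\lambda(\tilde p)|$. Driving both by the same Brownian motion and applying Gronwall's inequality gives

$$\Big|\sqrt{A(\tau)}-\sqrt{\tilde A(\tau)}\Big|^2\le C\int_0^\tau\delta(u)^2A(u)\,du .$$

The two equations have the same volatility and drifts of linear growth. Girsanov's theorem [9, Section 3.5] and Pinsker's inequality therefore give the same bound for $|B(\tau)-\tilde B(\tau)|^2$, since $V''$ is bounded. By Lemma C.1,

$$\delta(\tau)^2\le\frac C{A(\tau)}\int_0^\tau\delta(u)^2A(u)\,du\le C\int_0^\tau\delta(u)^2\,du .$$

Hence $\delta=0$ and $p=\tilde p$. The original clock is recovered from $t=\int d\tau/\Gamma(p(\tau))$, and $p$ determines $\xi$ because $V'$ is Lipschitz. □
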